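# Releasing All Clique Counts at Once with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique profile of a graph lists its number of $k$-cliques for every $k$. Non-private algorithms compute the whole profile in one run. Edge differentially private algorithms, whether based on global sensitivity, ladder functions or smooth sensitivity, handle one $k$ at a time. Composing them over $K$ sizes multiplies the error by at least $\sqrt K$.

We determine how much of this loss is necessary. We give a mechanism that releases all clique counts of an $n$-vertex graph under one privacy budget, each with error $O(\log n/\log\log n)$ times the ladder bound for that count alone, and we prove that this factor is optimal. Against global sensitivity, the optimal factor is $\Theta((\log\log n)^{3/2})$. Against smooth sensitivity, no saving is possible: for polynomially small $\delta$, composition is optimal for up to $n^{1/20}$ sizes. The upper bounds come from the Kruskal–Katona and Moon–Moser inequalities, which limit how the effect of an edge can vary with $k$. The lower bounds are unconditional.

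## 1 Introduction

Clique counts describe the cohesive structure of a network, and they are often wanted for many sizes together. The Pivoter algorithm [17] computes them for all $k$ on large graphs, including graphs with clique number above 200. The resulting profiles are used to compare networks [4]. When the edges are sensitive, the standard protection is edge differential privacy (DP) [13].

The global sensitivity of the $k$-clique count is $\binom{n-2}{k-2}$, so accurate mechanisms use noise that depends on the graph. Smooth sensitivity [25] gives the smallest smooth noise scale, but it is expensive to compute. The ladder function of Zhang et al. [28] is an explicit bound that depends only on the local sensitivity and the maximum codegree $\hat a$. Nguyen, Mishra and Vullikanti [24] turn the ladder into a smooth bound $S^\beta_k$ and approximate it quickly, which gives error $O(S_k^\beta/\epsilon)$.

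Each of these methods takes $k$ as an input and spends its whole budget on that count. An analyst who wants $K$ sizes must divide the budget, and $K$ can be as large as $\hat a$. However, the effect of one edge $uv$ on all the counts is determined by a single graph, the one induced on the common neighbors of $u$ and $v$. We therefore ask: *how much more does the whole clique profile cost than one of its entries?* We call the factor lost the *price* of the profile. Table 1 gives the answer.

| Accuracy benchmark | Price by composition | Optimal price | Theorems |
|---|---|---|---|
| Global sensitivity, all $k$ | $O(\sqrt{n\log n})$ | $\Theta((\log\log n)^{3/2})$ | 4.7, 5.6 |
| Ladder bound, all $k$ | $O(\sqrt{n\log n})$ | $\Theta(\log n/\log\log n)$ | 4.6, 5.4 |
| Smooth sensitivity, $k\le K$ | $O(\sqrt{K\log n})$ | $\Theta(\sqrt{K\log n})$ | 5.5 |

*Table 1. Prices for constant $\epsilon$ and $\delta=n^{-c}$, with $c\ge1$ fixed. In the last row $\log n\le K\le n^{1/20}$, and the smoothing parameter is the one that composition requires.*

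**Our contributions.**

(1) We design ProfileDP, which releases every clique count with price $O(\min\{D,\sqrt{D\log(1/\delta)}\})$ against the ladder bound, where $D=\log n/\log\log n$. On a given graph, the $n$ in $D$ can be replaced by $\hat a+O(\log(n/\delta)/\epsilon)$. The mechanism uses the same statistics as the ladder mechanism, and polynomial additional time.

(2) We prove a matching lower bound, including the dependence on $\delta$. It applies to all mechanisms, including biased and inefficient ones.

(3) We find the price for the benchmarks on either side of the ladder. It is $\Theta((\log\log n)^{3/2})$ for global sensitivity and polynomial for smooth sensitivity. The ladder was introduced to save computation. Our results show that it has a statistical advantage as well: its accuracy is nearly attainable for all $k$ together, and that of smooth sensitivity is not.

## 2 Related work

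Private subgraph counts have been obtained from smooth sensitivity [25], private bounds on local sensitivity [19], ladder functions [28, 24], the recursive mechanism [7] and residual sensitivity [9]. These methods address one query. Dong, Sun and Yi [8] improve on composition for several relational queries by calibrating noise to the Euclidean norm of an individual's contributions. That norm still grows as $\sqrt K$ when one edge has the largest effect on all $K$ normalized counts, as happens for an edge in a large clique. We know of no earlier subpolynomial upper bound, and no lower bound, on the price of the clique profile.

Our first stage privately bounds the local sensitivities, following [11, 19]. Our second stage is a factorization mechanism [21]. It uses the binary tree of [6, 12] and a multiscale expansion, in the spirit of the wavelet mechanism [27]. The new step is to derive a cheap factorization from the inequalities of Kruskal and Katona [18, 20, 22] and of Moon and Moser [23].

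Our lower bounds embed two standard problems into clique profiles. The first is one-way marginals, whose error is known from [5, 15, 26]. The second is prefix sums, for which tight lower bounds were obtained recently [2, 16]. We claim no novelty for these two bounds, and we prove the forms we need in the appendix. Our embedding of marginals uses disjoint complete multipartite graphs. In complemented form, such graphs were used in [1] to show that independent set counts can be ordered arbitrarily.

## 3 Preliminaries

All input graphs have vertex set $[n]$ with $n\ge3$. We write $f_k(G)$ for the number of $k$-cliques, with $f_0=1$. The set of common neighbors of $u\ne v$ is $A_{uv}$, the graph it induces is $G(A_{uv})$, and $\hat a=\max_{u\ne v}|A_{uv}|$. All asymptotic notation hides absolute constants.

**Differential privacy.** Graphs $G\sim G'$ are neighbors if they differ in one edge. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G)\in S]\le e^\epsilon\Pr[M(G')\in S]+\delta$ for all neighbors and all events $S$. We assume $\epsilon\le1$ throughout. For inputs at distance $s$, *group privacy* gives
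$$\Pr[M(G)\in S]\le e^{\epsilon s}\bigl(\Pr[M(G')\in S]+s\delta\bigr).$$

We use three standard mechanisms [13].

- Laplace noise of scale $\Delta_1/\epsilon$ gives $\epsilon$-DP for a vector of $\ell_1$ sensitivity $\Delta_1$.
- For $\epsilon<1$, Gaussian noise of standard deviation $\Delta_2\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP for a vector of $\ell_2$ sensitivity $\Delta_2$.
- Sampling with probability proportional to $e^{-\epsilon\cdot\mathrm{loss}/2}$ is $\epsilon$-DP for a loss of sensitivity 1.

**Sensitivities.** Flipping the pair $uv$ changes $f_k$ by exactly $f_{k-2}(G(A_{uv}))$ in absolute value. The local and global sensitivities are therefore
$$LS_k(G)=\max_{u\ne v}f_{k-2}(G(A_{uv})),\qquad GS_k=\tbinom{n-2}{k-2}.$$
The ladder function [28], the ladder bound [24] and the smooth sensitivity [25] are
$$I_{t,k}(G)=\min\Bigl\{LS_k(G)+\tbinom{\hat a+t}{k-2}-\tbinom{\hat a}{k-2},\ GS_k\Bigr\},$$
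$$S^\beta_k(G)=\max_{t\ge0}e^{-\beta t}I_{t,k}(G),\qquad S^*_{k,\beta}(G)=\max_{G'}e^{-\beta\,\mathrm{dist}(G,G')}LS_k(G').$$
They satisfy $S^*_{k,\beta}\le S^\beta_k\le GS_k$. The parameters in [24] are $\beta=\Theta(\epsilon/\log(1/\delta))$ and, typically, $\delta=O(1/n)$.

**Problem Statement (Private clique profile).** Design an $(\epsilon,\delta)$-DP mechanism that outputs an estimate $M_k$ of $f_k$ for every $3\le k\le n$. Let
$$\mathrm{err}_k(G)=\bigl(\mathbb E\,(M_k(G)-f_k(G))^2\bigr)^{1/2}.$$
The mechanism has *price* $P$ against a benchmark $B_k$ if $\mathrm{err}_k(G)\le P\,B_k(G)/\epsilon$ for all $G$ and $k$. The goal is to minimize $P$.

## 4 Approach

Write $j=k-2$, and suppose that $a\ge\hat a$. After division by $\binom aj$, the effect of an edge on the profile is the sequence of clique densities of a graph with at most $a$ vertices. We first show that such a sequence is nearly convex on suitable intervals, even after it is divided by a geometric sequence. All counts in such an interval can then be released for little more than the cost of one.

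Next, we privately find an envelope that lies above the sequences of all pairs (Section 4.1). For the ladder bound, the envelope need not go below $1/a$. We then cut it into few geometric pieces (Section 4.2). Cutting wherever it halves would give about $\log a$ pieces. We show that all but $o(\log a/\log\log a)$ of the cost comes from steps at which it drops by a power of $\log a$. There are only $O(\log a/\log\log a)$ such steps.

**Clique sequences.**

**Definition 4.1.** A sequence $p_1,\dots,p_a\in[0,1]$ is a *clique sequence* if $p_j^{1/j}$ is non-increasing and, for $2\le j\le a-1$,
$$p_j^2\le p_{j-1}\bigl(p_{j+1}+\kappa_j(p_j-p_{j+1})\bigr),\qquad \kappa_j=\frac a{j(a-j+1)}.\tag{1}$$

A clique sequence is non-increasing. We have $\kappa_j\le1$ and $\kappa_j\le\frac1j+\frac1{a-j+1}$. In particular, $\kappa_j\le2/j$ for $j\le a/2$.

**Lemma 4.2.** *If $H$ has at most $a$ vertices, then $p_j=f_j(H)/\binom aj$ is a clique sequence. The pointwise maximum of finitely many clique sequences is a clique sequence.*

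*Proof.* Write $f_j=f_j(H)$. Lovász's form of the Kruskal–Katona theorem [22] states that a family of $\binom x{j+1}$ sets of size $j+1$, for real $x\ge j+1$, has at least $\binom xj$ distinct $j$-element subsets. If $f_{j+1}>0$, write it as $\binom x{j+1}$ with $j+1\le x\le a$. Then
$$p_{j+1}=\prod_{l=0}^{j}\frac{x-l}{a-l},\qquad p_j\ge\prod_{l=0}^{j-1}\frac{x-l}{a-l}.$$
The factors are non-increasing in $l$, so $p_{j+1}^{1/(j+1)}\le p_j^{1/j}$.

Inequality (1) is the Moon–Moser inequality [23], whose proof we recall. Let $e(Q)$ be the number of vertices that extend a clique $Q$. Fix a $j$-clique $C$. A vertex either extends $C$ or extends at most one of its $(j-1)$-subsets. The sum of $e(Q)$ over these subsets is thus at most $a+(j-1)e(C)$. Summing over $C$ gives
$$\sum_{|Q|=j-1}e(Q)^2\le af_j+(j^2-1)f_{j+1}.$$
Since $\sum_Qe(Q)=jf_j$, Cauchy–Schwarz gives $j^2f_j^2\le f_{j-1}(af_j+(j^2-1)f_{j+1})$. Substituting $f_i=p_i\binom ai$ yields (1).

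The first property is preserved by maxima. For (1), apply it to the sequence that is largest at $j$, and note that its right side is non-decreasing in $p_{j-1}$, $p_j$ and $p_{j+1}$. ∎

In particular, when $a\ge\hat a$, the normalized local sensitivities
$$\rho_j=LS_{j+2}(G)\big/\tbinom aj$$
form a clique sequence.

**Releasing an interval of sizes.**

**Definition 4.3.** A *piece* consists of an interval $\{j_0,\dots,j_0+W\}\subseteq[a]$, a height $c>0$ and a ratio $h\in(0,1]$. We require that either $h=1$, or
$$j_0+W\le a/2\quad\text{and}\quad W^2(1/h-1)\le j_0 .$$
The piece is a *singleton* if $W=0$, and *long* otherwise.

For $y\in\mathbb R^{\{0,\dots,W\}}$, let $\Delta^2y_i=y_{i-1}-2y_i+y_{i+1}$ and $m_i=\min\{i,W-i\}$.

**Lemma 4.4.** *Fix a piece and a clique sequence $p$, and put $y_i=p_{j_0+i}/(ch^i)$. If every $y_i\le1$, then $\sum_{0<i<W}m_i|\Delta^2y_i|\le10$.*

*Proof.* Let $0<i<W$ and $j=j_0+i$. By (1) and the AM–GM inequality,
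$$2hp_j\le h^2p_{j-1}+p_{j+1}+\kappa_j(p_j-p_{j+1}).$$
Dividing by $ch^{i+1}$ gives $\Delta^2y_i\ge-\kappa_jd_i$, where $d_i=y_i/h-y_{i+1}\ge0$. By telescoping, $\sum_id_i\le1+W(1/h-1)$.

Since $m_i\le\min\{j,a-j\}$, we have $m_i\kappa_j\le2$. If $h<1$, we also have $m_i\kappa_j\le2W/j_0$. In both cases
$$\sum_im_i\kappa_jd_i\le2+\frac{2W^2(1/h-1)}{j_0}\le4.$$
The negative terms of $\sum_im_i\Delta^2y_i$ therefore total at most 4 in absolute value. Summation by parts gives
$$\sum_im_i\Delta^2y_i=y_0+y_W-y_{\lfloor W/2\rfloor}-y_{\lceil W/2\rceil}\le2.$$
Hence the sum of absolute values is at most $2+2\cdot4$. ∎

Let $L=2+\lceil\log_2\log_2(4a)\rceil$. The next lemma is proved in Appendix A.

**Lemma 4.5.** *For $1\le W\le a$ there are matrices $U_W,V_W$, computable in time polynomial in $a$, with the following properties. The product $U_WV_W$ is the identity on $\mathbb R^{\{0,\dots,W\}}$, and each row of $U_W$ has Euclidean norm at most 1. If $\|y\|_\infty\le1$ and $\sum_im_i|\Delta^2y_i|\le10$, then*
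$$\|V_Wy\|_1\le32L^{3/2},\qquad\|V_Wy\|_2\le32L.$$

For singletons we set $U_0=V_0=1$. A *cover* of a positive sequence $R_1,\dots,R_a$ is a set of pieces whose intervals partition $[a]$, and such that on each piece
$$R_{j_0+i}\le ch^i\le17R_{j_0+i}\qquad(0\le i\le W).$$
Its *cost* is the number of singletons plus $L^2$ times the number of long pieces. For a fixed interval, the constraints are linear in $(\ln c,\ln h)$. A cheapest cover can therefore be found by dynamic programming in polynomial time.

> **Algorithm 1: ProfileDP**
>
> **Input:** $G,\epsilon,\delta$. **Output:** estimates of $f_k(G)$ for $3\le k\le n$.
>
> 1. Let $(a,R)$ be the output of Envelope (Algorithm 2).
> 2. Find a cheapest cover of $R$, and let $\Gamma$ be its cost.
> 3. Let $\mathcal N$ be the Laplace distribution of scale $64\Gamma/\epsilon$ or the Gaussian of standard deviation $64\sqrt{2\Gamma\ln(2.5/\delta)}/\epsilon$, whichever has smaller variance.
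> 4. For each piece, with $j=j_0+i$:
>    - form the vector $F_i=f_{j+2}(G)\big/\bigl(ch^i\binom aj\bigr)$;
>    - compute $\widetilde F=U_W(V_WF+Z)$, where $Z$ has independent entries from $\mathcal N$;
>    - output $M_{j+2}=ch^i\binom aj\widetilde F_i$.
> 5. Output $M_k=0$ for $k>a+2$.

Define
$$\tau=\Bigl\lceil\frac{16}\epsilon\ln\frac{16n^2}\delta\Bigr\rceil,\qquad D(x)=\frac{\ln(x+16)}{\ln\ln(x+16)}.$$

**Theorem 4.6.** *Let $0<\delta\le1/2$. ProfileDP is $(\epsilon,\delta)$-DP. For every $G$ and $k$, with $D=D(\min\{n,\hat a+2\tau\})$,*
$$\mathrm{err}_k(G)=O\Bigl(\min\bigl\{D,\sqrt{D\ln(1/\delta)}\bigr\}\cdot\frac{I_{3\tau,k}(G)}\epsilon\Bigr).$$
*Given $\hat a$ and the values $f_k(G)$ and $LS_k(G)$, it uses an expected polynomial number of arithmetic operations.*

The proof is in Section 4.3. Since $I_{3\tau,k}\le e^{3\beta\tau}S^\beta_k$, the theorem bounds the price against $S^\beta_k$ for every $\beta=O(\epsilon/\log(n/\delta))$. For $\delta\le1/n$, this is the order of $\beta$ that [24] uses for a single count.

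For example, suppose that $G$ has a clique on $\omega\ge\hat a-\tau$ vertices. Then $I_{3\tau,k}\le\binom{\omega+4\tau}{k-2}$ and $f_k\ge\binom\omega k$. All counts with $k\le\omega/\tau$ are thus released with relative error $O(Dk^2/(\epsilon\omega^2))$.

The case of global sensitivity needs only one piece.

**Theorem 4.7.** *There is an $\epsilon$-DP mechanism with price $O((\log\log n)^{3/2})$ against $GS_k$.*

*Proof.* Take $a=n-2$ and the piece $[a]$ with $c=h=1$. Run step 4 with Laplace noise of scale $32L^{3/2}/\epsilon$. Flipping one pair changes $F$ by plus or minus a clique sequence, so Lemmas 4.4 and 4.5 give privacy. The error in $\widetilde F$ is $U_WZ$, and the rows of $U_W$ have norm at most 1. ∎

### 4.1 Algorithm Envelope for bounding all local sensitivities

The envelope must be found without dividing the budget among the sizes. We locate the points where the suitably scaled sensitivities cross the thresholds $\theta_i=2^i\tau$. A higher threshold tolerates more noise, so the budgets can decrease geometrically.

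> **Algorithm 2: Envelope**
>
> **Input:** $G,\epsilon,\delta$. **Output:** an integer $a$ and a sequence $R_1,\dots,R_a$.
>
> 1. Let $a=\lceil\hat a+\tau+\mathrm{Lap}(4/\epsilon)\rceil$, clipped to $[1,n-2]$.
> 2. Let $g_j=LS_{j+2}(G)/\binom{a-1}{j-1}$ for $j\in[a]$, with $g_0=\infty$ and $g_{a+1}=0$.
> 3. For $i=1,\dots,m=\lceil\log_2n\rceil$, let $\mathrm{loss}_i(J)=\max\{0,\ \theta_i-g_J,\ g_{J+1}-\theta_i\}$. Sample $J_i\in\{0,\dots,a\}$ with probability proportional to $\exp(-2^{-i-3}\epsilon\,\mathrm{loss}_i(J_i))$.
> 4. Call the proposal $z=(a,J_1,\dots,J_m)$ *valid for $G$* if $\min\{\hat a+1,n-2\}\le a\le\hat a+2\tau$ and $\mathrm{loss}_i(J_i)\le\theta_i/2$ for all $i$. If it is not valid, restart.
> 5. For $j\in[a]$, let $i(j)=\min\{i:J_i<j\}$ and $R_j^+=\frac{3j}{2a}\theta_{i(j)}$.
> 6. Return $a$ and $R_j=\min\{1,R_1^+,\dots,R_j^+\}$.

**Lemma 4.8.** *Let $q_G$ be the distribution of one proposal.*

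1. *A proposal is valid for $G$ with probability at least $1-\delta/8$.*
2. *If $z$ is valid for $G$ and $G'\sim G$, then $q_G(z)\le e^{\epsilon/2}q_{G'}(z)$.*
3. *If $z$ is valid for $G$, then $R^+$ is well defined, $R_j\ge\rho_j$, and*
$$\max\{\rho_j,j\tau/a\}\le R^+_j\le6\max\{\rho_j,j\tau/a\}.$$

*Proof.* For part 1, the condition on $a$ fails with probability at most $e^{-\epsilon(\tau-1)/4}\le\delta/16$. When it holds, $a\ge\hat a$, so $g_j=a\rho_j/j$ is non-increasing. Each loss then has a zero. Hence $\mathrm{loss}_i(J_i)>\theta_i/2$ with probability at most $ne^{-\epsilon\tau/16}\le\delta/(16n)$. A union bound over the $m\le n$ thresholds proves the claim.

For part 2, $\hat a$ has sensitivity 1, so the choice of $a$ contributes a factor $e^{\epsilon/4}$. By validity, both $G$ and $G'$ have maximum codegree at most $a$. For any pair, the graphs induced on its common neighbors in $G$ and in $G'$ differ in at most one vertex or one edge. Their $j$-clique counts therefore differ by at most $\binom{a-1}{j-1}$. So each $g_j$, and hence each loss, changes by at most 1. The choice of $J_i$ contributes a factor $\exp(2^{-i-2}\epsilon)$, and these factors multiply to at most $e^{\epsilon/4}$.

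For part 3, validity and monotonicity give
$$g_j\ge\theta_i/2\ \text{ for }j\le J_i,\qquad g_j\le3\theta_i/2\ \text{ for }j>J_i.$$
Since $g_1=\hat a<\theta_m/2$, we have $J_m=0$, and $i(j)$ exists. The number $\frac32\theta_{i(j)}$ is at least $\max\{g_j,\tau\}$. It equals $3\tau$ if $i(j)=1$. Otherwise $j\le J_{i(j)-1}$, and it is at most $6g_j$. Multiplying by $j/a$ gives the bounds on $R_j^+$. Finally, $R_j\ge\rho_j$ because $\rho$ is non-increasing and at most 1. ∎

### 4.2 Covering the envelope with few pieces

The following lemma is the source of the rate $\log a/\log\log a$.

**Lemma 4.9.** *Let $\rho$ be a clique sequence, let $1\le j^*\le a/2$, and suppose that $\rho_{j^*}\ge e^{-\Lambda}$ with $\Lambda\ge e^8$. Then $[j^*]$ can be partitioned into $O(\Lambda/\ln\Lambda)$ singletons and $O(\Lambda^{5/8}\ln\Lambda)$ long pieces, such that on each piece*
$$\rho_{j_0+i}\le ch^i\le e\,\rho_{j_0+i}.$$

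*Proof.* The indices with $\rho_j\ge1/e$ form one piece, with $c=h=1$. If any indices remain, let $J$ be the first. Then $e^{-\Lambda}\le\rho_{j^*}\le\rho_J^{j^*/J}\le e^{-j^*/J}$, so
$$j^*\le\Lambda J.\tag{2}$$

**The slopes vary little.** For $1\le j<j^*$, let
$$\lambda_j=\ln(\rho_j/\rho_{j+1})\ge0,\qquad \mu_j=\min\{\lambda_j,\lambda^*\},\qquad\text{where }\lambda^*=\tfrac14\ln\Lambda\ge2.$$
Set $\mu_0=\mu_1$. We have $\sum_{j\ge1}\mu_j\le\sum_j\lambda_j\le\Lambda$ and $e^{\mu_j}-1\le\Lambda^{1/4}\mu_j$.

For $2\le j<j^*$, divide (1) by $\rho_{j-1}\rho_j$ and use $\kappa_j\le2/j\le1$. This gives
$$e^{-\lambda_{j-1}}\le e^{-\lambda_j}+\tfrac2j(1-e^{-\lambda_j})\le e^{-\mu_j}+\tfrac2j(1-e^{-\mu_j}).$$
If $\mu_j>\mu_{j-1}$, then $\mu_{j-1}=\lambda_{j-1}$. Multiplying by $e^{\mu_j}$ and taking logarithms gives
$$j(\mu_j-\mu_{j-1})\le2(e^{\mu_j}-1)\le2\Lambda^{1/4}\mu_j.$$
The positive terms of $\sum_jj(\mu_j-\mu_{j-1})$ thus total at most $2\Lambda^{5/4}$. Summation by parts gives
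$$\sum_jj(\mu_{j-1}-\mu_j)\le2\mu_1+\sum_{j\ge2}\mu_j\le2\Lambda.$$
Together these give $\sum_j j|\mu_j-\mu_{j-1}|\le4\Lambda^{5/4}+2\Lambda$. Hence the weights $w_j=j|\mu_j-\mu_{j-1}|+(e^{\mu_j}-1)$ satisfy
$$\sum_{1\le j<j^*}w_j\le7\Lambda^{5/4}.\tag{3}$$

**Cutting into intervals.** Start at $j_0=J$. Take the largest $W\le j^*-j_0$ with
$$W\le j_0\Lambda^{-5/8}\qquad\text{and}\qquad\sum_{j_0\le j<j_0+W}w_j\le\Lambda^{5/8},$$
and continue from $j_0+W+1$.

If the first constraint stops an interval, the starting point grows by a factor of at least $1+\Lambda^{-5/8}$. By (2), this happens $O(\Lambda^{5/8}\ln\Lambda)$ times. If the second constraint stops it, the weight of $\{j_0,\dots,j_0+W\}$ exceeds $\Lambda^{5/8}$. By (3), this happens at most $7\Lambda^{5/8}$ times. There are therefore $O(\Lambda^{5/8}\ln\Lambda)$ intervals. Those with $W=0$ are singletons, with $c=\rho_{j_0}$ and $h=1$.

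**Turning intervals into pieces.** Consider an interval with $W\ge1$, and let $\mu$ be the least $\mu_j$ for $j_0\le j<j_0+W$. For each such $j$, the two constraints give
$$0\le\mu_j-\mu\le\frac{\Lambda^{5/8}}{j_0}\le\frac1W,\qquad W(e^\mu-1)\le\Lambda^{5/8}\le\frac{j_0}W.\tag{4}$$

*Case 1: all these $j$ have $\lambda_j\le\lambda^*$.* Take $c=\rho_{j_0}$ and $h=e^{-\mu}$. The second part of (4) shows that this is a piece. Since $\lambda_j=\mu_j$, the first part gives $\rho_{j_0+i}\le ch^i\le e\rho_{j_0+i}$.

*Case 2: some $\lambda_j>\lambda^*$.* By (4), all $W$ indices have $\lambda_j\ge\lambda^*-1\ge\lambda^*/2$. Split the interval into $W+1\le2W$ singletons. Since $\sum_j\lambda_j\le\Lambda$, this case creates at most $4\Lambda/\lambda^*=16\Lambda/\ln\Lambda$ singletons in total. ∎

**Corollary 4.10.** *The sequence $R$ returned by Envelope has a cover of cost $O(D(a))$.*

*Proof.* The indices with $\rho_j\ge j\tau/a$ form a possibly empty prefix $[j^*]$, with $j^*\le a/\tau\le a/2$. On this prefix, $\rho_j\ge1/a$ and $\rho_j\le R_j\le6\rho_j$. Apply Lemma 4.9 with $\Lambda=\max\{\ln a,e^8\}$, and multiply every height by 6. Since $6e<17$, the resulting pieces cover $R$ on $[j^*]$.

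Let $x=(j^*+1)\tau/a$. For $i\le j^*$ we have $R_i^+\ge\rho_{j^*}\ge x/2$, and for $i>j^*$ we have $R_i^+\ge x$. Also $R^+_{j^*+1}\le6x$. Thus
$$\min\{1,x/2\}\le R_j\le\min\{1,6x\}\qquad(j>j^*),$$
and one piece with $h=1$ covers the remaining indices.

Since $L=O(\ln\Lambda)$, the total cost is $O(\Lambda/\ln\Lambda+\Lambda^{5/8}\ln^3\Lambda)=O(D(a))$. ∎

### 4.3 Proof of Theorem 4.6

**Privacy.** Let $G$ and $G'$ differ in the pair $uv$, and fix a proposal $z$ that is valid for $G$. It determines $a$, $R$ and the cover. Let $M_z$ denote steps 2–5 of Algorithm 1 with these choices.

On each piece, $F(G)-F(G')=\pm y$, where $y_i=p_{j_0+i}/(ch^i)$ and $p$ is the clique sequence of $G(A_{uv})$. Since $p_j\le\rho_j\le R_j$, every $y_i$ lies in $[0,1]$. By Lemmas 4.4 and 4.5, the concatenation of the vectors $V_WF$ changes by at most $32\Gamma$ in $\ell_1$ and $32\sqrt\Gamma$ in $\ell_2$. Hence
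$$\Pr[M_z(G)\in S]\le e^{\epsilon/2}\Pr[M_z(G')\in S]+\delta/2.$$

Conditioning on validity moves each proposal distribution by at most $\delta/8$ in total variation. With sums over the $z$ that are valid for $G$, Lemma 4.8 gives
$$\begin{aligned}\Pr[M(G)\in S]&\le\tfrac\delta8+\sum_zq_G(z)\Pr[M_z(G)\in S]\\&\le\tfrac{5\delta}8+e^\epsilon\sum_zq_{G'}(z)\Pr[M_z(G')\in S]\\&\le\tfrac{5\delta}8+e^\epsilon\bigl(\Pr[M(G')\in S]+\tfrac\delta8\bigr).\end{aligned}$$
Since $e^\epsilon<3$, the additive term is at most $\delta$.

**Accuracy.** The accepted proposal has $\hat a\le a\le\min\{n-2,\hat a+2\tau\}$. For $k>a+2$, the output 0 is therefore exact. For $j=k-2\le a$, the estimate is unbiased, and its standard deviation is at most $17R_j\binom aj$ times that of $\mathcal N$. Pascal's rule gives
$$\frac{j\tau}a\binom aj=\tau\binom{a-1}{j-1}\le\binom{a+\tau}j-\binom aj\le\binom{\hat a+3\tau}j-\binom{\hat a}j.$$
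Together with Lemma 4.8 and $R_j\le1$, this shows that $R_j\binom aj\le6I_{3\tau,k}(G)$. Corollary 4.10 gives $\Gamma=O(D)$, and the error bound follows.

**Time.** Envelope makes fewer than two proposals in expectation, and every other step is polynomial. ∎

## 5 Lower bounds

We use two lower bounds for linear queries, proved in Appendices B and C. In both, the input is an integer vector $x$, and neighbors differ by 1 in one coordinate. A mechanism has *error* $\alpha$ if every output coordinate has root mean squared error at most $\alpha$ on every input.

**Lemma 5.1 (Marginals).** *Let $d$ be sufficiently large, $\ln d\le\ell\le d/200$, and $\delta\le\epsilon e^{-3\ell}$. There are vectors $\xi_1,\dots,\xi_N\in\{0,1\}^d$, with $N\le e^{4\ell}$, such that every $(\epsilon,\delta)$-DP mechanism for $\sum_ix_i\xi_i$ on $\{0,\dots,\lfloor d/\epsilon\rfloor\}^N$ has error $\Omega(\sqrt{d\ell}/\epsilon)$.*

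**Lemma 5.2 (Prefix sums).** *Let $T=2^h$ be sufficiently large and $\delta\le\epsilon/T^2$. Let $E$ be the $T\times T$ matrix with $E_{li}=\mathbf 1[l\le i]$. Every $(\epsilon,\delta)$-DP mechanism for $Ex$ on $\{0,\dots,\lceil2h/\epsilon\rceil\}^T$ has error $\Omega(h^{3/2}/\epsilon)$.*

**Encoding a vector as a graph.** Take a graph $H$, vertex sets $X_1,\dots,X_N\subseteq V(H)$ and an integer $Q$. For each $i$, add $Q$ pairs of new *switch* vertices, and join each of these vertices to all of $X_i$. Pad with isolated vertices to reach $n$ vertices. For $x\in\{0,\dots,Q\}^N$, form $G_x$ by adding an edge inside each of the first $x_i$ pairs of type $i$.

Neighboring vectors give neighboring graphs. The switch vertices induce a matching, so for $j\ge1$,
$$f_{j+2}(G_x)=f_{j+2}(G_0)+\sum_ix_i\,f_j(H(X_i)).\tag{5}$$
Below, $\|A\|$ is the largest absolute row sum of a matrix $A$. By Minkowski's inequality, applying $A$ to an estimate multiplies its error by at most $\|A\|$.

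### 5.1 Ladder bound and smooth sensitivity

**Lemma 5.3.** *Let $d\ge2$, $Q\ge1$ and $\xi_1,\dots,\xi_N\in\{0,1\}^d$. Put $b=\lfloor n/(33d^3)\rfloor$, and suppose that $b\ge1200d^2NQ$ and $\beta b\ge1200d^2$. There are graphs $G_x$ as above and numbers $B_{d+1},\dots,B_{2d}$ with the following properties, where $j$ ranges over $d+1,\dots,2d$.*

1. *Estimates of the counts $f_{j+2}(G_x)$ with errors $\alpha B_j$ give an estimate of $\sum_ix_i\xi_i$ with error $2\alpha$.*
2. *$S^*_{j+2,\beta}(G_x)\le4B_j$.*
3. *If also $\beta b\ge(33d^3)^{2d}$, then $S^\beta_{j+2}(G_x)\le5B_j$.*

*Proof.* Index the coordinates by $r=d+1,\dots,2d$. Let
$$\gamma=(16d)^{1/d},\qquad b_r=\lceil b\gamma^{2d-r}\rceil\in[b,16db],\qquad B_j=b_j^{\,j}.$$
Let $H_r$ be the complete $r$-partite graph with parts of size $b_r$, and let $H$ be the disjoint union of these graphs. Let $X_i$ be the union of the $V(H_r)$ with $\xi_i(r)=1$. The construction uses at most $32d^3b+2NQ\le33d^3b\le n$ vertices. We will use $(1+1/b)^{2d}\le2$ to absorb the rounding.

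**Part 1.** Put
$$A_{jr}=f_j(H_r)/B_j=\tbinom rj(b_r/b_j)^j.$$
This is 0 for $r<j$ and 1 for $r=j$. For $r=j+i>j$, it is at most $(2d)^i\cdot2(16d)^{-i}=2\cdot8^{-i}$. Thus $\|A-I\|\le2/7$ and $\|A^{-1}\|\le2$. By (5), the vector with entries $(f_{j+2}(G_x)-f_{j+2}(G_0))/B_j$ equals $A\sum_ix_i\xi_i$. Applying $A^{-1}$ proves the claim. The row sums of $A$ also give $f_j(H)\le\frac97B_j$.

**Part 2.** Let $\theta=600d^2/b$. We claim that
$$f_{i-1}(H)\le\theta f_i(H)\qquad(1\le i\le2d).$$
A component with $r\ge i$ has $f_{i-1}(H_r)\le(2d/b)f_i(H_r)$. The component $H_{i-1}$, if present, contributes
$$b_{i-1}^{\,i-1}\le2\gamma^{2d}b_i^{\,i-1}\le(512d^2/b)f_i(H).$$
The other components contribute nothing, which proves the claim.

Let $G'$ be at distance $t$ from $G_x$. Let $Y$ consist of the switch vertices and the endpoints of the flipped pairs, so that $|Y|\le2NQ+2t$. Padding vertices outside $Y$ are isolated in $G'$. Each $j$-clique of $G'$ is therefore the union of a subset of $Y$ and a clique of $H$. Hence
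$$LS_{j+2}(G')\le f_j(G')\le\sum_{i=0}^j\binom{|Y|}if_{j-i}(H)\le(1+\theta)^{2NQ+2t}f_j(H).$$
The hypotheses say that $2NQ\theta\le1$ and $2\theta\le\beta$. The right side is thus at most $\frac{9e}7e^{\beta t}B_j\le4e^{\beta t}B_j$.

**Part 3.** We have $\hat a\le33d^3b$ and $2d/b\le\beta/2$. Therefore
$$\tbinom{\hat a+t}j-\tbinom{\hat a}j\le t\,(33d^3b+t)^{j-1}\le t\,e^{\beta t/2}(33d^3b)^{j-1}.$$
Since $te^{-\beta t/2}\le1/\beta$, we obtain
$$S^\beta_{j+2}(G_x)\le4B_j+(33d^3)^{2d}b^{j-1}/\beta\le5B_j.\qquad∎$$

**Theorem 5.4.** *Let $n$ be sufficiently large, $\epsilon\ge n^{-1/4}$, $\delta\le(\epsilon/\ln n)^3$ and $\beta\ge n^{-1/2}$. Every $(\epsilon,\delta)$-DP mechanism has price*
$$\Omega\Bigl(\min\bigl\{D(n),\sqrt{D(n)\ln(1/\delta)}\bigr\}\Bigr)$$
*against $S_k^\beta$.*

*Proof.* Take
$$d=\Bigl\lfloor\frac{\ln n}{20\ln\ln n}\Bigr\rfloor,\qquad\ell=\min\Bigl\{\frac d{200},\ \frac13\ln\frac\epsilon\delta\Bigr\},\qquad Q=\lfloor d/\epsilon\rfloor.$$
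The bound on $\delta$ gives $\ell\ge\ln d$ and $\ln(\epsilon/\delta)\ge\frac23\ln(1/\delta)$. Use the vectors of Lemma 5.1. Then $b=n^{1-o(1)}$, $NQ\le n^{1/4+o(1)}$ and $(33d^3)^{2d}\le n^{0.3+o(1)}$, so all parts of Lemma 5.3 apply.

A mechanism of price $P$ now estimates $\sum_ix_i\xi_i$ with error $10P/\epsilon$. Lemma 5.1 gives $P=\Omega(\sqrt{d\ell})$. ∎

**Theorem 5.5.** *Let $K$ be sufficiently large with $K\le n^{1/20}$, and let $\epsilon\ge n^{-1/4}$, $\delta\le1/n$ and $\beta\ge n^{-1/2}$. Every $(\epsilon,\delta)$-DP mechanism for $f_3,\dots,f_K$ has price $\Omega(\min\{K,\sqrt{K\ln n}\})$ against $S^*_{k,\beta}$.*

*Proof.* Take $d=\lfloor K/2\rfloor-1$, $\ell=\min\{d/200,(\ln n)/20\}$ and $Q=\lfloor d/\epsilon\rfloor$. Then $\ell\ge\ln d$ and $\epsilon e^{-3\ell}\ge n^{-0.4}\ge\delta$, so Lemma 5.1 applies. We have $b=\Omega(n^{0.85})$, $d^2NQ\le n^{0.6}$ and $d^2/\beta\le n^{0.6}$, so parts 1 and 2 of Lemma 5.3 apply. A mechanism of price $P$ gives error $8P/\epsilon$, and hence $P=\Omega(\sqrt{d\ell})$. ∎

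Composition matches Theorem 5.5 when $\delta$ is polynomially small. Run the pure DP smooth sensitivity mechanism of [25], with noise density proportional to $1/(1+z^4)$, once for each size. Basic or advanced composition [13] allows a budget of $\epsilon'=\Theta(\epsilon/\min\{K,\sqrt{K\ln n}\})$ per size. The error is then $O(S^*_{k,\beta}/\epsilon')$ with $\beta=\Theta(\epsilon')$, and this $\beta$ lies in the range of the theorem.

### 5.2 Global sensitivity

**Theorem 5.6.** *Let $n$ be sufficiently large, $\epsilon\ge n^{-1/4}$ and $\delta\le\epsilon/\ln n$. Every $(\epsilon,\delta)$-DP mechanism has price $\Omega((\log\log n)^{3/2})$ against $GS_k$.*

*Proof.* Let $T=2^h$ be the largest power of two not exceeding $\sqrt{\ln n}$. Put $r=8T$ and $Q=\lceil2h/\epsilon\rceil$, and note that $r^{2T}=n^{o(1)}$. Let $H$ be a clique on $n-2TQ$ vertices. For $i\in[T]$, choose $X_i\subseteq V(H)$ of size $\lfloor(1-r^{-2i})(n-2)\rfloor$. This is possible because $2TQ\le n^{1/4+o(1)}$.

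For $l\in[T]$, let $j_l=r^{2l-1}$ and
$$A_{li}=\tbinom{|X_i|}{j_l}\big/\tbinom{n-2}{j_l}.$$
By (5), a mechanism of price $P$ estimates $Ax$ with error $P/\epsilon$.

The entry $A_{li}$ is the probability that a random $j_l$-subset of $[n-2]$ avoids a fixed set of relative size between $r^{-2i}$ and $2r^{-2i}$. It is at least $1-2/r$ for $l\le i$, and at most $e^{-r}\le2/r$ for $l>i$. Thus $\|A-E\|\le1/4$. Since $\|E^{-1}\|\le2$, we get $\|AE^{-1}-I\|\le1/2$, and so $\|EA^{-1}\|\le2$. We can therefore estimate $Ex$ with error $2P/\epsilon$. Lemma 5.2 gives $P=\Omega(h^{3/2})$. ∎

## 6 Conclusions

The whole clique profile can be released at nearly the ladder accuracy of a single count. For polynomially small $\delta$, the optimal loss is $\Theta(\log n/\log\log n)$. The loss becomes polynomial if the ladder is replaced by smooth sensitivity.

Our results are asymptotic. We have not optimized constants or implemented the mechanism. The error is measured for each $k$ separately, and the optimal price for the maximum error over all $k$ remains open. The ladder bound can also be very loose for large $k$ when common neighborhoods are sparse. It would be useful to know how far it can be tightened on such graphs while the price stays polylogarithmic.

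## Appendix A: Factorization for nearly convex sequences

*Proof of Lemma 4.5.* For $1\le s\le W$, let $\phi_s(i)=(1-i/s)_+$.

**Decomposition.** For any $y$, the sequence
$$e_i=y_i-\sum_{0<s\le W/2}m_s\Delta^2y_s\,\phi_s(i)-\sum_{W/2<s<W}m_s\Delta^2y_s\,\phi_{W-s}(W-i)$$
has vanishing second differences. Hence $e_i=e_0\phi_W(i)+e_W\phi_W(W-i)$. Moreover,
$$|e_0|+|e_W|\le|y_0|+|y_W|+\sum_sm_s|\Delta^2y_s|.$$
We can therefore write $y_i=z(i)+z'(W-i)$, where $z$ and $z'$ are combinations of the $\phi_s$ with coefficients linear in $y$. Under the hypothesis of the lemma, the absolute values of all these coefficients sum to at most 22.

**Measurements.** Let $q=L-2$. Define knots $t_0=0$ and $t_l=2^{l-1}$ for $1\le l\le2^q$. The last knot exceeds $a$, so every $\phi_s$ vanishes there. For a combination $z$ of the $\phi_s$, let $\mathcal Mz$ list the following numbers.

- (i) For each dyadic subinterval $[l,l']$ of $[0,2^q]$ of length at least 1, the difference $z(t_l)-z(t_{l'})$.
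- (ii) For each segment $[t_l,t_{l+1}]$, and each dyadic subinterval $[x,x']$ of it at depth $d\ge0$ with $x'-x\ge2$, the number
$$2^{d/2}\Bigl(z\bigl(\tfrac{x+x'}2\bigr)-\tfrac{z(x)+z(x')}2\Bigr).$$

The value of $z$ at a knot is a sum of at most $q$ entries of type (i). By repeated midpoint interpolation, any value $z(i)$ is a convex combination of two knot values, plus at most one entry of type (ii) from each depth $d$, with coefficient at most $2^{-d/2}$. Thus $z(i)$ is a fixed linear function of $\mathcal Mz$ whose squared Euclidean norm is at most $q+2=L$.

Now take $z=\phi_s$. On each of the $q+1$ levels, the entries of type (i) are nonnegative and sum to 1. An entry of type (ii) vanishes unless $x<s<x'$, so at most one entry per depth is nonzero. For that entry, $x'-x=2^{-d}t_l<2^{-d}s$, and its absolute value is at most
$$2^{d/2}\,\frac{x'-x}{4s}\le\frac{2^{-d/2}}4.$$
These bounds sum to less than 1. Hence $\|\mathcal M\phi_s\|_1\le L$. Every entry has absolute value at most 1, so $\|\mathcal M\phi_s\|_2\le\sqrt L$.

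**The matrices.** Set $V_Wy=\sqrt{2L}\,(\mathcal Mz,\mathcal Mz')$, and let $U_W$ reconstruct $z(i)+z'(W-i)$ as above. The rows of $U_W$ have norm at most 1. The bounds on $V_Wy$ follow from $22\sqrt2<32$. ∎

## Appendix B: Lower bound for marginals

This is the bound of [26], for a short list of row types. The proof combines group privacy with inner-product tracing, as in [10].

*Proof of Lemma 5.1.* Choose $N/2=\lfloor e^{4\ell}/2\rfloor$ independent uniform vectors $\sigma\in\{\pm1\}^d$. For fixed $w\in\{\pm1\}^d$, Hoeffding's inequality gives
$$\Pr\bigl[|\langle w,\sigma\rangle|>\sqrt{6\ell d}\,\bigr]\le2e^{-3\ell}.$$
The number $R=e^{-2\ell}N/2$ exceeds $d$, and is at least six times the expected number of vectors with this property. By the Chernoff bound, $R$ or more of them occur with probability at most $2^{-R}<2^{-d}$. Fix a choice for which this happens for no $w$.

Append the negatives of the chosen vectors to get $\sigma_1,\dots,\sigma_N$, and put $\xi_i=(\sigma_i+\mathbf 1)/2$. For uniform $i$, each coordinate of $\sigma_i$ is a uniform sign, and
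$$\Pr_i\bigl[\langle w,\sigma_i\rangle>\sqrt{6\ell d}\,\bigr]\le e^{-2\ell}\quad\text{for all }w\in\{\pm1\}^d.\tag{6}$$

Let $s=\lfloor\ell/\epsilon\rfloor$ and $m=\lfloor d/(200\ell)\rfloor\ge1$. Suppose that a private mechanism $Y$ has error at most $s\sqrt m/16$. Draw $i_1,\dots,i_m$ independently and uniformly from $[N]$, and run $Y$ on $x=s\sum_re_{i_r}$. This input is allowed because $sm\le d/\epsilon$.

The vector $\widehat S=2Y/s-m\mathbf 1$ estimates $S=\sum_r\sigma_{i_r}$ with error $\sqrt m/8$. Let $w$ be the sign vector of $\widehat S$. In each coordinate $c$,
$$w_cS_c\ge|S_c|-2|\widehat S_c-S_c|.$$
The fourth moment bound gives $\mathbb E|S_c|\ge\sqrt{m/3}$, so $\mathbb E\langle w,S\rangle\ge0.3\,d\sqrt m$. By symmetry,
$$\mathbb E\langle w,\sigma_{i_1}\rangle\ge0.3\,d/\sqrt m\ge4\sqrt{\ell d}.$$

On the input $x-se_{i_1}$, the vector $w$ would be independent of $i_1$. By (6) and group privacy,
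$$\Pr\bigl[\langle w,\sigma_{i_1}\rangle>\sqrt{6\ell d}\,\bigr]\le e^\ell(e^{-2\ell}+s\delta)\le2e^{-\ell}\le2/d.$$
Thus $\mathbb E\langle w,\sigma_{i_1}\rangle\le\sqrt{6\ell d}+2$, a contradiction. The error therefore exceeds $s\sqrt m/16=\Omega(\sqrt{d\ell}/\epsilon)$. ∎

## Appendix C: Lower bound for prefix sums

See [2, 16] for tight lower bounds for this problem. The proof below uses a randomized tree decoder, an idea from [14] that was applied to prefix sums in [2]. It also uses a random shift of the input, as in [3].

*Proof of Lemma 5.2.* For a dyadic interval $I\subseteq[T]$ with $|I|\ge2$, let $\chi_I(v)$ be half the difference between the means of $v$ on the left and right halves of $I$. Set $\chi_I=0$ when $|I|=1$. Orthogonality of the Haar basis gives
$$\sum_I|I|\,\chi_I(v)^2\le\|v\|_2^2.\tag{7}$$
We have $\chi_I(Ee_i)=0$ if $i\notin I$. If $i$ is the $o$-th element of $I$, then $\chi_I(Ee_i)=\min\{o,|I|-o\}/|I|$.

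Given $v$, the decoder walks from $[T]$ down to a singleton. At each of its $h$ steps, it moves to the child with the larger $\chi_I(v)$ with probability $3/4$, and otherwise to the other child. Ties are broken to the left.

Let $s=\lfloor h/(4\epsilon)\rfloor$ and $\eta=1/100$. Suppose that a private mechanism $Y$ has error $\alpha\le\eta s\sqrt h/20$. Draw $x$ uniformly from $\{0,\dots,4s-1\}^T$ and, independently, $i$ uniformly from $[T]$. Write $Z(x)=Y(x)-Ex$. We run the decoder on
$$v=Y(x+se_i)-Ex=sEe_i+Z(x+se_i).$$

At each level below the root, let $I$ be the interval containing $i$, and let $I'$ be its sibling. Call the level *clean* for $(i,z)$ if
$$\chi_I(Ee_i)\ge\eta\qquad\text{and}\qquad|\chi_I(z)|,\ |\chi_{I'}(z)|<\eta s/2.$$
The first condition fails with probability at most $2\eta+1/|I|$. Since $Z(x)$ is independent of $i$, inequality (7) bounds the expected number of unclean levels for $(i,Z(x))$ by
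$$2\eta h+2+\frac{8\alpha^2}{(\eta s)^2}\le0.05h.$$
So at most $0.1h$ levels are unclean with probability at least $1/2$.

The distribution of $(i,Z(x+se_i))$ is within total variation distance $1/4$ of that of $(i,Z(x))$. The same event therefore has probability at least $1/4$ for it. At a clean level, the decoder prefers the correct child. It thus returns $i$ with probability at least
$$\tfrac14(3/4)^{0.9h}(1/4)^{0.1h}\ge\tfrac14(2/3)^h.$$

If $Y(x)$ replaced $Y(x+se_i)$, the decoder would return $i$ with probability $2^{-h}$. Group privacy and $s\delta\le2^{-h}$ give
$$\tfrac14(2/3)^h\le e^{h/4}(2^{-h}+s\delta)\le2(0.65)^h,$$
which is false for large $h$. Hence $\alpha>\eta s\sqrt h/20=\Omega(h^{3/2}/\epsilon)$. ∎
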